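\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\begin{document}

\title{\textbf{A Short Proof of the Coherence-Rank Condition for Uniqueness of Sparsest Solutions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Zhao proved that the mutual-coherence bound for the spark of a matrix can be strengthened whenever the coherence rank is small, and deduced a uniqueness condition for sparsest solutions of linear systems. His proof applies Brauer's eigenvalue inclusion theorem and solves the resulting quadratic inequality. We prove the same theorem from the definitions, by adding up triangle inequalities for a null vector. This gives one linear inequality for the spark, valid for every matrix. It implies Zhao's bound, and is strictly stronger when the coherence rank and the sub-coherence rank differ. The same argument gives his sub-Babel bound.

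\section{Introduction}

Let $A$ be a real $m\times n$ matrix with nonzero columns and $m<n$, and consider the linear system
$$Ax=b.$$
We write $\|x\|_0$ for the size of the support of $x$. A solution $x$ is the unique sparsest solution if $\|y\|_0>\|x\|_0$ for every other solution $y$. The standard certificate for this property uses $\mathrm{Spark}(A)$, the least value of $\|z\|_0$ over all $z\neq 0$ with $Az=0$.

\medskip
\textbf{Theorem 1.1} (\cite{DE03}). \emph{Any solution of $Ax=b$ with $\|x\|_0<\mathrm{Spark}(A)/2$ is the unique sparsest solution.}
\medskip

To apply this criterion, one needs a computable lower bound for the spark. The classical one \cite{DE03,GN03} is
\begin{equation}\label{classical}
\mathrm{Spark}(A)\ge 1+\frac1\mu ,
\end{equation}
where $\mu$ is the mutual coherence of $A$. Refinements based on diagonal dominance of the Gram matrix appear in \cite{DE03,T04,G12}. Zhao \cite{Z13} introduced the sub-mutual coherence $\nu$, the coherence rank $\alpha$ and the sub-coherence rank $\beta$, which are recalled in section 2.1. His main result is the following.

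\medskip
\textbf{Theorem 1.2} (\cite[Theorems 2.5 and 2.9]{Z13}). \emph{Put $\delta=\mu-\nu$, and assume that}
\begin{equation}\label{hyp}
\alpha<1/\mu,\qquad\text{\emph{or}}\qquad \alpha\le 1/\mu\ \text{\emph{ and }}\ \beta<\alpha .
\end{equation}
\emph{Then $\nu>0$ and}
\begin{equation}\label{zhao}
\mathrm{Spark}(A)\ \ge\ \Psi:=1+\frac{2\,(1-\alpha\beta\delta^2)}
{\nu\left\{\delta(\alpha+\beta)+\sqrt{\delta^2(\alpha-\beta)^2+4}\right\}} .
\end{equation}
\emph{Any solution of $Ax=b$ with $\|x\|_0<\Psi/2$ is the unique sparsest solution.}
\medskip

The proof in \cite{Z13} invokes (\ref{classical}), applies Brauer's theorem on ovals of Cassini \cite{B47} to a singular Gram submatrix, and estimates a product of two row sums. It then excludes $\nu=0$ by contradiction and solves a quadratic inequality. The only other proof known to us, given by Xu and Zhao \cite[Theorem 3.5]{XZ13} in a more general setting, takes the same steps. This suggests a question: \emph{Are the eigenvalue theorem and the quadratic inequality needed?}

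We show that neither is. The absolute entries of a null vector, scaled to have sum one, serve as weights, and the weighted average of the off-diagonal absolute row sums of the corresponding Gram submatrix is at least one. Only one row can contain more than $\beta$ entries of size $\mu$, and no row has weight above $\mu/(1+\mu)$. These facts give a linear inequality for the spark that is stronger than (\ref{zhao}).

The ingredients are known. The bound $\mu/(1+\mu)$ on the weights is a classical null-space estimate, used by Gribonval and Nielsen \cite{GN03}. Adding the row inequalities is a standard proof of the column form of Gerschgorin's theorem, and the estimate of a single row sum is the one in \cite{Z13}. Treating one index apart from the rest also underlies the nonsingularity criterion of Dashnic and Zusmanovich \cite{DZ70} (see also \cite{CKV04}), which leads to inequalities of the same kind. Our contribution is to combine the first three ingredients so that they yield Theorem 1.2 directly. No cited result is used in the proofs.

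Section 2 contains the definitions, the proof of Theorem 1.2, and a comparison of the old and new bounds. Section 3 applies the argument to the sub-Babel function.

\section{A linear condition for uniqueness of sparsest solutions}

Rescaling a column does not change the spark, so we take the columns $a_1,\dots,a_n$ of $A$ to be unit vectors. Put
$$g_{ij}=g_{ji}=|a_i^Ta_j|,\qquad \mu=\max_{i\ne j}g_{ij}.$$
Since $n>m$, the columns are not pairwise orthogonal, and so $\mu>0$.

\subsection{Sub-mutual coherence and the two coherence ranks}

The next two definitions are Zhao's.\footnote{In \cite{Z13}, $\nu$ and $\delta$ are written $\mu^{(2)}(A)$ and $\widetilde\mu(A)$. Some displayed formulas there omit the absolute values or stop the row index at $m$. We follow the verbal definitions and the proofs, which use absolute values and all $n$ rows of the Gram matrix.}

\medskip
\textbf{Definition 2.1.} \emph{The sub-mutual coherence $\nu$ is the largest $g_{ij}$, $i\neq j$, that is smaller than $\mu$. We take $\nu=0$ if there is none, and we put $\delta=\mu-\nu$.}

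\medskip
\textbf{Definition 2.2.} \emph{Let $\alpha_j$ be the number of indices $i\ne j$ with $g_{ij}=\mu$, and fix an index $k$ for which $\alpha_k$ is largest. The coherence rank is $\alpha=\alpha_k$, and the sub-coherence rank is $\beta=\max_{j\ne k}\alpha_j$.}
\medskip

We have $0<\delta\le\mu$. A pair with $g_{ij}=\mu$ is counted in both $\alpha_i$ and $\alpha_j$, so $1\le\beta\le\alpha$.

\subsection{Lower bounds for Spark(A) via averaging}

The following theorem contains the spark bound of Theorem 1.2.

\medskip
\textbf{Theorem 2.3.} \emph{Let $p=\mathrm{Spark}(A)$. Then}
\begin{equation}\label{linear}
(p-1)\nu\ \ge\ 1-\kappa\delta,\qquad\text{\emph{where}}\quad
\kappa=\beta+\frac{\alpha-\beta}{1+1/\mu}.
\end{equation}
\emph{If (\ref{hyp}) holds, then $\nu>0$ and}
\begin{equation}\label{chain}
p\ \ge\ 1+\frac{1-\kappa\delta}{\nu}\ \ge\ 1+\frac{1-\delta\sqrt{\alpha\beta}}{\nu}\ \ge\ \Psi .
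\end{equation}

\emph{Proof.} Take a null vector $z$ of $A$ whose support $S$ has $p$ elements, scaled so that the numbers $w_j=|z_j|$ have sum $1$. For every $i$, the equation $a_i^TAz=0$ and the triangle inequality give
\begin{equation}\label{row}
w_i\le\sum_{j\ne i}g_{ij}w_j .
\end{equation}
In particular $w_k\le\mu(1-w_k)$, that is, $w_k\le 1/(1+1/\mu)$. For fixed $j$, the numbers $g_{ij}$ with $i\ne j$ are at most $\nu$, except for $\alpha_j$ of them, which equal $\nu+\delta$. So adding (\ref{row}) over $i\in S$ yields
$$
1\ \le\ \sum_{j\in S}w_j\sum_{i\in S\setminus\{j\}}g_{ij}
\ \le\ (p-1)\nu+\delta\sum_{j}\alpha_jw_j
\ \le\ (p-1)\nu+\delta\,[\beta+(\alpha-\beta)w_k].
$$
The bracket is at most $\kappa$, which proves (\ref{linear}).

Now assume (\ref{hyp}) and put $\gamma=\sqrt{\alpha\beta}$. Then $\gamma\delta\le\gamma\mu<1$. Also $1/\mu\ge\alpha\ge\sqrt{\alpha/\beta}$, so
$$
\kappa\ \le\ \beta+\frac{\alpha-\beta}{1+\sqrt{\alpha/\beta}}\ =\ \gamma .
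$$
Hence $(p-1)\nu\ge1-\kappa\delta\ge1-\gamma\delta>0$. This gives $\nu>0$ and the first two inequalities in (\ref{chain}). The third holds because the numerator in (\ref{zhao}) is $2(1+\gamma\delta)(1-\gamma\delta)$, while the expression in braces is at least $\delta(\alpha+\beta)+2\ge 2(1+\gamma\delta)$. ~~$\Box$

\medskip
When $\alpha=\beta$, the three lower bounds in (\ref{chain}) coincide. When $\beta<\alpha$, we have $\alpha+\beta>2\gamma$, so the last inequality is strict. The next proposition shows that (\ref{linear}) also improves (\ref{classical}) under a weaker hypothesis than (\ref{hyp}).

\medskip
\textbf{Proposition 2.4.} \emph{Suppose that}
\begin{equation}\label{weak}
\alpha\mu^2+(\beta-1)\mu<1,
\end{equation}
\emph{as is the case under (\ref{hyp}). Then $\nu>0$ and}
$$
\mathrm{Spark}(A)\ \ge\ 1+\frac{1-\kappa\delta}{\nu}
\ =\ 1+\frac1\mu+\left(\frac1\nu-\frac1\mu\right)(1-\kappa\mu)\ >\ 1+\frac1\mu .
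$$

\emph{Proof.} Since $\kappa=(\beta+\alpha\mu)/(1+\mu)$, condition (\ref{weak}) says that $\kappa\mu<1$. Under (\ref{hyp}), this follows from $\kappa\mu\le\gamma\mu<1$. If $\kappa\mu<1$, then $1-\kappa\delta>0$, and (\ref{linear}) gives $\nu>0$ and the first inequality. The rest follows from $\delta=\mu-\nu>0$. ~~$\Box$

\medskip
For $\beta=1$, condition (\ref{weak}) allows any $\alpha<1/\mu^2$, whereas (\ref{hyp}) requires $\alpha\le1/\mu$.

\subsection{Uniqueness via the linear bound}

The last assertion of Theorem 1.2 follows by the usual argument of \cite{DE03}.

\medskip
\textbf{Theorem 2.5.} \emph{Assume (\ref{weak}). Any solution of $Ax=b$ with}
$$\|x\|_0<\frac12\left[1+\frac{1-\kappa\delta}{\nu}\right]$$
\emph{is the unique sparsest solution. Under (\ref{hyp}), this covers every solution with $\|x\|_0<\Psi/2$.}

\medskip
\emph{Proof.} If $y\ne x$ were a solution with $\|y\|_0\le\|x\|_0$, then $x-y$ would be a nonzero null vector of $A$. This would give $\mathrm{Spark}(A)\le2\|x\|_0$, contrary to Proposition 2.4. The second statement follows from (\ref{chain}). ~~$\Box$

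\medskip
Theorem 1.2 is now proved in full. The two examples below show that the gain can be substantial and that (\ref{linear}) can hold with equality.

\medskip
\textbf{Example 2.6.} Let $B$ be the $5\times5$ matrix with columns $e_1,\dots,e_4$ and $\frac14(1,1,1,1,\sqrt{12})^T$. Let $C$ be a $100\times101$ matrix whose columns are unit vectors with pairwise inner products $-1/100$, the vertices of a regular simplex. For the block diagonal matrix $A=\mathrm{diag}(B,C)$ we have
$$\mu=1/4,\qquad \nu=1/100,\qquad \alpha=4,\qquad\beta=1,\qquad\kappa=8/5,$$
so (\ref{hyp}) holds. The three bounds in (\ref{chain}) are $62.6$, $53$ and $\Psi\approx47.28$. Theorem 1.2 certifies solutions with $\|x\|_0\le23$, and Theorem 2.5 certifies those with $\|x\|_0\le31$.

\medskip
\textbf{Example 2.7.} Let $m\ge2$ and $0\le t<1/m$. Take a basis of $\mathbb R^m$ consisting of unit vectors with pairwise inner products $-t$, and append their normalized sum as a last column. Then $\mathrm{Spark}(A)=m+1$, $\nu=t$, $\alpha=m$, $\beta=1$ and $m\mu^2+(m-1)\nu=1$. Therefore
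$$
m\nu+\kappa\delta=\frac{\mu+m\mu^2+(m-1)\nu}{1+\mu}=1,
$$
which is equality in (\ref{linear}). The case $t=0$ shows that the conclusion $\nu>0$ can fail if equality is allowed in (\ref{weak}).

\section{Application to the sub-Babel bound}

For $1\le q\le n-1$, let $R_j(q)$ be the sum of the $q$ largest numbers $g_{ij}$ with $i\ne j$. The Babel function \cite{T04} is $\mu_1(q)=\max_jR_j(q)$. If this maximum is attained at $j=l$, the sub-Babel function \cite{Z13} is $\mu_1^{(2)}(q)=\max_{j\ne l}R_j(q)$. By a second application of Brauer's theorem, Zhao \cite[Theorem 3.1]{Z13} showed that the product of these two functions is at least one at $q=\mathrm{Spark}(A)-1$. This too follows from a linear inequality.

\medskip
\textbf{Theorem 3.1.} \emph{Let $p=\mathrm{Spark}(A)$, $r=\mu_1(p-1)$ and $s=\mu_1^{(2)}(p-1)$. Then}
$$\mu r+s\ge1+\mu,\qquad\text{\emph{and consequently}}\qquad rs\ge1 .$$

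\emph{Proof.} Take $w$ and $S$ as in the proof of Theorem 2.3, and let $R_l(p-1)=r$. By (\ref{row}), $w_l\le\mu/(1+\mu)$. Adding (\ref{row}) over $i\in S$ gives
$$
1\ \le\ \sum_{j\in S}w_jR_j(p-1)\ \le\ s+(r-s)w_l\ \le\ s+(r-s)\frac{\mu}{1+\mu},
$$
which is the first claim. Since $p\ge2$ and the value $\mu$ occurs off the diagonal in two different rows, $s\ge\mu$. So we may replace $\mu/(1+\mu)$ by $s/(1+s)$ in the last expression. This gives $1\le(s+rs)/(1+s)$, that is, $rs\ge1$. ~~$\Box$

\section{Conclusions}

Zhao's coherence-rank theorem follows from the triangle inequality (\ref{row}), used once for the exceptional row and once summed over the support of a null vector. No eigenvalue inclusion theorem is needed and no quadratic has to be solved. The resulting linear bound is at least as strong as the original one, and it improves the mutual-coherence bound for a larger class of matrices.

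\end{document}
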